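\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lo}{\lambda_{opt}}
\newcommand{\so}{s_{opt}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{The Convergence of the Eigenvalue-Based Arnoldi Method\\ for the Trust-Region Subproblem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trust-region subproblem (TRS) of order $n$ can be solved by computing the rightmost eigenpair of a nonsymmetric matrix $M$ of order $2n$ with the Arnoldi method. This approach competes in practice with the generalized Lanczos trust-region (GLTR) method, but it has had no convergence rate in terms of the problem data. We establish such a theory for the easy case, with constants independent of $n$. Let $a$ be the smallest eigenvalue and $\kappa$ the condition number of the optimally shifted Hessian. We prove that the unwanted eigenvalues of $M$ lie in a sector of half-angle $\pi/6$, that this angle is sharp, and that the best polynomial filter chosen in advance needs of order $\kappa^{3/5}$ steps per digit. Nevertheless, the Krylov subspaces of $M$ approach the wanted eigenvector with the GLTR factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $a>1/2$, which can be arranged by rescaling, the rightmost Ritz value and the recovered TRS solution converge with this factor too. They do so at every step after an initial phase when the starting vector is built from the gradient, and at all but a bounded number of steps otherwise. Neither the factor nor the threshold $1/2$ can be improved: for any $a<1/2$, the rightmost Ritz pair can be wrong at every second step up to step $2n-1$.
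\end{abstract}

\section{Introduction}

We study the trust-region subproblem (TRS)
\begin{equation}\label{P}
\min_{\|s\|\le\Delta} q(s)=g^Ts+\frac12 s^TAs
\end{equation}
with a symmetric $A\in\mathbb{R}^{n\times n}$, a vector $g\ne0$ and a radius $\Delta>0$. It is the basic step of trust-region methods in nonlinear optimization \cite{CGT}, and its solutions are characterized as follows \cite{CGT,MS}.

\begin{theorem}\label{kkt}
A feasible $\so$ solves \eqref{P} exactly when some $\lo\ge0$ satisfies
\[
(A+\lo I)\so=-g,\qquad \lo(\Delta-\|\so\|)=0,\qquad A+\lo I\succeq0 .
\]
\end{theorem}

Three kinds of algorithms are relevant here.
\begin{itemize}
\item \emph{Factorization methods.} The Mor\'e--Sorensen method \cite{MS} finds $\lo$ from Cholesky factorizations of shifted matrices. It is the usual choice when these are affordable.
\item \emph{Lanczos methods.} The generalized Lanczos trust-region (GLTR) method \cite{GLTR} solves \eqref{P} over the Krylov subspaces generated by $A$ and $g$.
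\item \emph{Eigenvalue-based methods.} Following Gander, Golub and von Matt \cite{GGM}, Adachi et al.\ \cite{AINT} obtain $\lo$ and $\so$ from the rightmost eigenpair of
\begin{equation}\label{M}
M=\begin{pmatrix}-A& gg^T/\Delta^2\\ I&-A\end{pmatrix}.
\end{equation}
For large $n$ they compute this eigenpair with an Arnoldi code.
\end{itemize}

The convergence of GLTR is well understood. Let $\kappa$ be the condition number of $A+\lo I$ and let $t=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Zhang, Shen and Li \cite{ZSL} bound the errors of the solution and the objective value after $k$ steps by multiples of $t^k$ and $t^{2k}$. Carmon and Duchi \cite{CD} give further upper bounds and lower bounds. Jia and Wang \cite{JW19} treat the multiplier and the residual as well. Their starting point, and ours, is that GLTR is a Rayleigh--Ritz method for $M$ on a subspace with a special block structure.

This raises the question of whether the factor $t$ is due to that special subspace, or whether an eigensolver that sees only $M$ also attains it. In a second paper \cite{JW21}, Jia and Wang find experimentally that Arnoldi methods applied to $M$ are competitive with GLTR. Their analysis of the Arnoldi residual involves the other Ritz values of the current step, which are not known in advance. As far as we know, no rate in terms of the data of \eqref{P} has been proved.

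There are two obstacles. The first concerns the subspace. Standard bounds for the distance from an eigenvector to a Krylov subspace use a polynomial that is small on a region containing the unwanted eigenvalues \cite{BES,Saad}. But $M$ has nonreal eigenvalues and may be defective. The second concerns the extraction. For nonsymmetric matrices, Ritz vectors need not converge when the subspace does, and a subspace of dimension $k$ and accuracy $\varepsilon$ may give Ritz values of accuracy only $\varepsilon^{1/k}$ \cite{Jia95,JS,Shao}. Without information on the matrix, Arnoldi's Ritz values can even be prescribed at all steps \cite{DM}. Known remedies change the extraction \cite{Jia97,Shao} or make assumptions on a numerical range \cite{Kn}.

We overcome both obstacles for \eqref{M}. Let $a$ be the smallest eigenvalue of $A+\lo I$. The results are as follows.
\begin{enumerate}
\item The unwanted eigenvalues of $M$ lie in the sector with vertex $\lo$ and half-angle $\pi/6$, and in general in no smaller one (Theorem~\ref{lens}). As a consequence, polynomials that are small on a common inclusion region give the rate $\exp(-\Theta(k/\kappa^{3/5}))$ and no better (Theorem~\ref{fixed}). The standard approach therefore cannot yield the factor $t$.
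\item The Krylov subspaces of $M$ still converge with the factor $t$, from every starting vector that has a component along the wanted eigenvector (Theorem~\ref{subspace}).
\item If $a>1/2$, the rightmost Ritz pair of the unmodified Arnoldi method inherits this rate (Theorem~\ref{main}). This is our main result. After rescaling, every TRS in the easy case is solved to accuracy $\epsilon$ in $O(\sqrt\kappa\ln(\kappa/\epsilon))$ steps (Corollary~\ref{cor}).
\item The factor $t$ and the threshold $1/2$ are sharp (section~\ref{examples}). Below the threshold, the Ritz value nearest to $\lo$ and its refined Ritz vector still obey a geometric bound at every step (Theorem~\ref{holder}).
\end{enumerate}

To obtain the second result we multiply a Chebyshev polynomial by the secular function of the TRS and keep the polynomial part. This cancels all the nonreal eigenvalues without raising the degree. Meromorphic resolvents of low rank perturbations have been used in a related way for linear systems by Nevanlinna and Hyv\"onen \cite{HN,Nev}.

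Section~2 collects facts about $M$, and section~3 describes the method. Section~4 treats the spectrum and the Krylov subspaces, and section~5 the computed approximations. Section~6 contains the two sharpness examples, and section~7 concludes.

We write $\|\cdot\|$ for the 2-norm, $e_i$ for the $i$th coordinate vector, and $(x_1;x_2)$ for the column vector with blocks $x_1$ and $x_2$. Real subspaces are complexified when needed. The letter $C$ denotes positive absolute constants whose values may change. Arithmetic is exact.

\section{Preliminaries}

\subsection{The class of problems}
Fix $a>0$ and $b\ge 2a$, and put
\[
\kappa=\frac ba,\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-2/\sqrt\kappa},\qquad \Gamma=(1+b)\Big(1+\frac1a\Big)\ge3 .
\]
We say that \eqref{P}, of any order $n$, belongs to $\T(a,b)$ if $\|\so\|=\Delta$ and the eigenvalues $h_1,\dots,h_n$ of
\[
A_*=A+\lo I
\]
lie in $[a,b]$. Every TRS with a boundary solution and $A_*\succ0$, that is, in the easy case, belongs to this class with $a=\min h_i$ and $b=\max\{\max h_i,2a\}$. This is the setting of \cite{JW19,JW21}, and we assume it from now on.

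Let $u=\so/\Delta$, and let $u_i$ be its components in an orthonormal eigenbasis of $A_*$. Then $\sum u_i^2=1$ and $g=-\Delta A_*u$. Conversely, by Theorem~\ref{kkt}, any symmetric $A_*$ with spectrum in $[a,b]$, any unit vector $u$ and any $\lo>0$ define a member of $\T(a,b)$.

We write $X\lesssim Y$ if $X\le\Gamma^CY$. Thus absolute constants and fixed powers of $a$, $b$ and their reciprocals are all $\lesssim1$. The hidden factor never depends on $n$, on the step $k$ or on the starting vector.

\subsection{The resolvent of $M$}
Write
\begin{equation}\label{split}
N=M-\lo I=N_0+cd^T,\qquad N_0=\begin{pmatrix}-A_*&0\\ I&-A_*\end{pmatrix},\quad c=(A_*u;0),\quad d=(0;A_*u).
\end{equation}
With $G=(zI+A_*)^{-1}$ we have
\begin{equation}\label{R0}
R_0(z)=(zI-N_0)^{-1}=\begin{pmatrix}G&0\\G^2&G\end{pmatrix}.
\end{equation}
The secular function is
\begin{equation}\label{D}
D(z)=1-d^TR_0(z)c=1-\sum_i\frac{u_i^2h_i^2}{(h_i+z)^2}=z\gamma(z),\qquad
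\gamma(z)=\sum_iu_i^2\frac{2h_i+z}{(h_i+z)^2},
\end{equation}
and
\begin{equation}\label{det}
\det(zI-N)=\det(zI+A_*)^2\,z\gamma(z).
\end{equation}
Since $\gamma(0)>0$, zero is a simple eigenvalue of $N$. Its right and left eigenvectors are
\[
\hat y=R_0(0)c=(u;A_*^{-1}u),\qquad \hat w=R_0(0)^Td=(A_*^{-1}u;u).
\]
Let $y$ and $w$ be these vectors scaled to unit length. We have $\hat w^T\hat y=\gamma(0)$, so the spectral projector is $P=\hat y\hat w^T/\gamma(0)$. The Sherman--Morrison formula gives
\begin{equation}\label{F}
F(z):=z(zI-N)^{-1}=zR_0(z)+\frac{R_0(z)cd^TR_0(z)}{\gamma(z)},\qquad F(0)=P .
\end{equation}

\begin{lemma}\label{res}
On the half-plane $\HH=\{z:\re z\ge-a/2\}$ the function $F$ is analytic, and
\begin{equation}\label{resb}
\|R_0(z)\|\lesssim\frac1{1+|z|},\qquad \frac1{2(b+|z|)}\le|\gamma(z)|\lesssim\frac1{1+|z|},\qquad \|F(z)\|\lesssim1 .
\end{equation}
Moreover, $\sin\angle(x,y)\lesssim\|Nx\|$ for every unit vector $x\in\mathbb{C}^{2n}$.
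\end{lemma}

\begin{proof}
For $z\in\HH$ and $h\in[a,b]$ we have $|h+z|\ge\max\{a/2,|z|\}$, which gives the bound for $R_0$. To bound $\gamma$, assume by symmetry that $\im z\ge0$ and write
\[
\frac{2h+z}{(h+z)^2}=\frac1{h+z}\Big(2-\frac z{h+z}\Big).
\]
The first factor has its argument in $(-\pi/2,0]$. The second lies in the lower half of the disc with center $2$ and radius $1$, so its argument is in $[-\pi/6,0]$ and its modulus in $[1,3]$. This gives the upper bound for $|\gamma|$. It also shows that all terms of $e^{i\pi/3}\gamma(z)$ have arguments in $[-\pi/3,\pi/3]$. Taking real parts gives the lower bound. The bound for $F$ follows from \eqref{F}.

Differentiating $F(z)(zI-N)=zI$ at zero yields $I-P=-F'(0)N$. By Cauchy's estimate, $\|F'(0)\|\lesssim1$. Hence $\sin\angle(x,y)\le\|x-Px\|\lesssim\|Nx\|$.
\end{proof}

\section{The eigenvalue-based Arnoldi method}\label{method}

Let $v\in\mathbb{R}^{2n}$ be a unit vector with $w^Tv\neq0$, and let
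\[
\K_k=\operatorname{span}\{v,Mv,\dots,M^{k-1}v\},\qquad \varepsilon_k=\sin\angle(y,\K_k).
\]
The Arnoldi process \cite{Saad} produces orthonormal vectors $v_1=v,v_2,\dots$ such that the columns of $V_k=(v_1,\dots,v_k)$ span $\K_k$. Each step uses two products with $A$. The Ritz values are the eigenvalues of $V_k^TMV_k$, and the Ritz vectors are its eigenvectors multiplied by $V_k$. A Ritz value minus $\lo$ will be called a \emph{shifted} Ritz value. It is standard that
\begin{equation}\label{chi}
v_{k+1}=\chi_k(N)v,
\end{equation}
where $\chi_k$ has degree $k$ and its zeros are the shifted Ritz values.

The method takes a rightmost Ritz value $\lambda^{(k)}$ and its Ritz vector $x=(x_1;x_2)$, and returns $\lambda^{(k)}$ together with
\begin{equation}\label{sk}
s^{(k)}=-\operatorname{sign}(g^Tx_2)\,\Delta\,\frac{x_1}{\|x_1\|};
\end{equation}
see \cite{AINT,JW21}. The refined Ritz vector for a Ritz value $\theta$ is a unit vector $\tilde x\in\K_k$ that minimizes $\|(M-\theta I)\tilde x\|$ \cite{Jia97}. If the process breaks down, then $\K_k$ is invariant and contains $y$, and the output is exact. We therefore consider only steps before breakdown.

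For a random $v$, the size of $|w^Tv|$ is typically $n^{-1/2}$. The counterpart of the GLTR starting vector is
\[
v_g=(g;0)/\|g\|=-c/\|c\|.
\]
Since $\hat w^Tc=1$, it satisfies $|w^Tv_g|\gtrsim1$. The range of $N-N_0$ is spanned by $c$, so for $v=v_g$ we have
\begin{equation}\label{Kg}
\K_k=\{f(N_0)c:\deg f<k\},\qquad f(N_0)c=\big(f(-A_*)A_*u;\ f'(-A_*)A_*u\big).
\end{equation}

Multiplying $A$ and $g$ by a positive number changes neither $\so$ nor $\kappa$, and it leaves the GLTR iterates unchanged. It does change the Arnoldi iterates, because the block $I$ of $M$ stays fixed. This is why an absolute threshold for $a$ can appear.

\section{The spectrum of $M$ and a-priori bounds for $\sin\angle(y,\K_k)$}

For $0\le\ell_1<\ell_2$, let $\LL(\ell_1,\ell_2)$ be the closed lens bounded by the two circular arcs that join $-\ell_1$ to $-\ell_2$ and make the angle $\pi/6$ with the segment between these points. By the inscribed angle theorem, a point $z$ with $\im z>0$ lies in the lens exactly when
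\begin{equation}\label{inlens}
\big(\pi-\arg(z+\ell_1)\big)+\arg(z+\ell_2)\le\pi/6 .
\end{equation}
Let $\Sigma$ be the set of all nonzero eigenvalues of $N$, as the TRS ranges over $\T(a,b)$.

\begin{theorem}\label{lens}
We have
\begin{equation}\label{incl}
\LL(3a/2,\,b)\ \subset\ \Sigma\ \subset\ \LL(0,8b)\cap\{z:\re z\le-a\}.
\end{equation}
In particular, every eigenvalue $\mu$ of $M$ satisfies $|\im\mu|\le(\lo-\re\mu)/\sqrt3$, and no smaller constant is valid for all $\kappa$.
\end{theorem}

\begin{proof}
By \eqref{det}, a point $z\in\Sigma$ either lies in $[-b,-a]$ or is a zero of $\gamma$. In the second case $\sum u_i^2h_i^2/(h_i+z)^2=1$. Hence $|h_i+z|\le h_i$ for some $i$, and so $|b+z|\le b$. Also $\re z\le -a$. Indeed, if $\re z>-a$, then either $z$ is real and $\gamma(z)>0$, or the numbers $(h_i+z)^{-2}$ have nonzero imaginary parts of one sign. Thus the real points of $\Sigma$ lie in $[-2b,-a]$. Conversely, every $z\in[-b,-a]$ belongs to $\Sigma$, as the choice $n=2$, $A_*=-zI$ shows.

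It remains to consider $z=-\sigma+i\tau$ with $\sigma,\tau>0$. Put
\[
\varphi=\arctan\frac\tau\sigma,\qquad \vartheta=\arctan\frac{3\tau}\sigma,\qquad \omega(h)=\arg(2h+z)-2\arg(h+z),
\]
with both arguments taken in $(0,\pi)$. Then $\omega(h)$ is a continuous argument of $(2h+z)/(h+z)^2$ for $h\ge0$. Its derivative $2\tau(|h+z|^{-2}-|2h+z|^{-2})$ has the sign of $h(3h-2\sigma)$. So $\omega$ decreases up to $h_*=2\sigma/3$ and increases afterwards, and
\begin{equation}\label{om}
\omega(h_*)=3\vartheta-2\pi,\qquad \omega(0)-\omega(h_*)=\pi+\varphi-3\vartheta<\pi .
\end{equation}
As a function of $\varphi$, the angle $\vartheta=\arctan(3\tan\varphi)$ has derivative $3/(1+8\sin^2\varphi)$. It is therefore concave, and at $\varphi=\pi/6$ it has value $\pi/3$ and slope $1$. Consequently
\begin{equation}\label{conc}
2\varphi\le\vartheta\le\varphi+\pi/6\qquad\text{for }0\le\varphi\le\pi/6 .
\end{equation}

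Suppose that $\gamma(z)=0$. The terms of $\gamma(z)$ cannot all lie in an open half-plane through the origin, so $\omega$ varies by at least $\pi$ on $[a,b]$. By \eqref{om} this forces $\omega(b)-\omega(h_*)\ge\pi$. Furthermore,
\[
-\omega(b)\ge\arg(b+z)\ge\frac{\tau}{|b+z|}\ge\frac\tau b .
\]
Hence $3\vartheta\le\pi-\tau/b$. In particular $\varphi<\pi/6$, and \eqref{conc} gives $\varphi+\tau/(6b)\le\pi/6$. Since $\sigma\le2b$, we have $\arg(z+8b)\le\tau/(6b)$. Thus \eqref{inlens} holds for $\LL(0,8b)$.

Now suppose that $z\in\LL(3a/2,b)$. Then $3a/2\le\sigma\le b$, so $h_*\in[a,b]$. Also \eqref{inlens} implies $\varphi+\arg(b+z)\le\pi/6$. By \eqref{om} and \eqref{conc},
\[
\omega(b)-\omega(h_*)\ge-2\arg(b+z)-3\varphi-\frac\pi2+2\pi\ge\pi .
\]
So $\omega(h)=\omega(h_*)+\pi$ for some $h\in(h_*,b]$. The values of $(2h+z)/(h+z)^2$ at $h_*$ and at this $h$ point in opposite directions, and a convex combination of them vanishes. This defines a TRS of order two with $\gamma(z)=0$, which proves \eqref{incl}.

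The outer lens lies in the stated sector. As $\kappa\to\infty$, the inner lens contains points with $\varphi$ arbitrarily close to $\pi/6$.
\end{proof}

Consider a polynomial filter that is chosen from $a$, $b$ and even the exact $\lo$, but from nothing else. The best convergence factor per product with $M$ that such a filter can guarantee on $\T(a,b)$ is
\[
\varrho=\inf\Big\{\sup_{z\in\Sigma}|f(z)|^{1/\deg f}:\ \deg f\ge1,\ f(0)=1\Big\}.
\]
If $\Sigma$ were the interval $[-b,-a]$, this would equal $t$.

\begin{theorem}\label{fixed}
The quantity $\ln(1/\varrho)$ has exact order $\kappa^{-3/5}$. More precisely,
\[
\artanh\big((8\kappa+1)^{-3/5}\big)\le\ln\frac1\varrho\le2\artanh\big((2\kappa/3)^{-3/5}\big).
\]
\end{theorem}

\begin{proof}
Let $\Omega$ be a compact convex set with interior points, and let $\G_\Omega$ be the Green function of its exterior with pole at infinity. If $0\notin\Omega$, the infimum above with $\Omega$ in place of $\Sigma$ equals $e^{-\G_\Omega(0)}$; see \cite{DTT}.

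The map $m(z)=\big((z+\ell_1)/(z+\ell_2)\big)^{3/5}$ takes the exterior of $\LL(\ell_1,\ell_2)$ conformally onto the right half-plane, with $m(\infty)=1$. The Green function of the lens is therefore $\ln|(1+m)/(1-m)|$. Evaluating it at zero for the inner lens in \eqref{incl} gives the upper bound.

Now let $\Omega$ be the outer set in \eqref{incl}. Then $\G_\Omega(a)\ge\G_{\LL(0,8b)}(a)=2\artanh((8\kappa+1)^{-3/5})$. Since $\G_\Omega$ is positive and harmonic for $\re z>-a$, Harnack's inequality gives $\G_\Omega(0)\ge\G_\Omega(a)/2$.
\end{proof}

To do better we need a polynomial that depends on the individual problem. For a polynomial $p$, let $[p]$ be the largest modulus of its divided differences of orders $0,1,2,3$, with nodes taken from $-h_1,\dots,-h_n$ and repetitions allowed. This quantity involves only the real spectrum of $A_*$.

\begin{lemma}\label{filter}
Let $\zeta\in\HH$, and let $p$ have degree at most $k$ with $p(\zeta)\ne0$. Then there is a polynomial $f$ of degree less than $k$ such that
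\[
\|f(N)-F(\zeta)\|\lesssim\frac{[p]}{|p(\zeta)|}.
\]
\end{lemma}

\begin{proof}
Put $r(z)=p(z)/(z-\zeta)$, and let $f_0$ be the polynomial part of the rational function $rD$. Since $D(\infty)=1$, its degree is less than $k$. At infinity $(rD-f_0)(z)\,(zI-N)^{-1}=O(z^{-2})$. Integration over a large circle therefore gives
\[
f_0(N)=\frac1{2\pi i}\oint r(z)D(z)(zI-N)^{-1}\,dz .
\]
By \eqref{F},
\[
D(z)(zI-N)^{-1}=\gamma(z)F(z)=D(z)R_0(z)+R_0(z)cd^TR_0(z).
\]
This function has poles only at the points $-h_i$. The poles at the zeros of $D$ have cancelled. Thus
\begin{equation}\label{f0}
f_0(N)=p(\zeta)\gamma(\zeta)F(\zeta)+E,
\end{equation}
where $E$ is the sum of the residues of the integrand at the points $-h_i$.

We bound $E$ in the eigenbasis of $A_*$. Let $c_i=h_iu_i$, so that $\sum c_i^2\le b^2$. For $1\le l\le2$ and $0\le m\le2$, the sum of these residues for the scalar function
\[
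\frac{r(z)}{(z+h_i)^l(z+h_j)^m}
\]
is a divided difference of $r$ of order $l+m-1\le3$. Let $X$ be the largest modulus of all these divided differences. Each nonzero $n\times n$ block of $DR_0$ is diagonal, with entries
\[
(z+h_i)^{-l}\Big(1-\sum_jc_j^2(z+h_j)^{-2}\Big),
\]
so its contribution to $E$ has norm at most $(1+b^2)X$. Each block of $R_0cd^TR_0$ has entries $c_ic_j(z+h_i)^{-l}(z+h_j)^{-m}$, so its contribution has Frobenius norm at most $b^2X$. Hence $\|E\|\lesssim X$.

The divided difference of $1/(z-\zeta)$ at nodes $z_0,\dots,z_m$ has modulus $\prod_j|z_j-\zeta|^{-1}$, and $|h_i+\zeta|\gtrsim1+|\zeta|$. By the Leibniz rule, $X\lesssim[p]/(1+|\zeta|)$. Finally, divide \eqref{f0} by $p(\zeta)\gamma(\zeta)$ and use the lower bound for $|\gamma|$ in \eqref{resb}.
\end{proof}

Define
\[
\eta_k=\sup_{\zeta\in\HH}\ \inf\Big\{\frac{[p]}{|p(\zeta)|}:\ \deg p\le k,\ p(\zeta)\ne0\Big\}.
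\]

\begin{theorem}\label{subspace}
For every TRS in $\T(a,b)$, every $v$ and every $k\ge1$,
\begin{equation}\label{epsk}
\varepsilon_k\lesssim\frac{\min\{\eta_k,\ k^6t^k\}}{|w^Tv|},
\end{equation}
and
\begin{equation}\label{etak}
\sup_{\zeta\in\HH}\dist\big(F(\zeta)v,\K_k\big)\lesssim\eta_k\lesssim e^{-k/(2\sqrt\kappa)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $p_k$ be the Chebyshev polynomial of the first kind of degree $k$, transplanted to $[-b,-a]$. By Markov's inequality, its $j$th derivative is bounded there by $(2k^2/(b-a))^j$. Hence $[p_k]\lesssim k^6$. Also $p_k(0)=(t^k+t^{-k})/2$. The zeros of $p_k$ lie in $[-b,-a]$, so for $\zeta\in\HH$,
\begin{equation}\label{cheb}
|p_k(\zeta)|\ge p_k(-a/2)\ge\frac12\left(\frac{\sqrt{2\kappa-1}+1}{\sqrt{2\kappa-1}-1}\right)^k\ge\frac12e^{k/\sqrt\kappa}.
\end{equation}
Since $k^6e^{-k/(2\sqrt\kappa)}\lesssim1$, this proves the second inequality in \eqref{etak}. The first follows from Lemma~\ref{filter}, because $f(N)v\in\K_k$. For \eqref{epsk}, apply the lemma at $\zeta=0$ and note that $F(0)v=Pv$ is a multiple of $y$ of norm at least $|w^Tv|$.
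\end{proof}

\section{A-priori bounds for $\lambda^{(k)}$, $s^{(k)}$, the residual and the objective value}

We now pass from the subspace to the Ritz pairs. Define
\[
\Phi_k(z)=v_{k+1}^TF(z)v_{k+1},\qquad \Psi_k(z)=v_{k+1}^TF(z)v .
\]
Both functions are analytic on $\HH$. The vector $(\chi_k(N)-\chi_k(z)I)(zI-N)^{-1}v$ lies in $\K_k$ and is therefore orthogonal to $v_{k+1}$. Together with \eqref{chi}, this gives
\begin{equation}\label{factor}
\Phi_k(z)=\chi_k(z)\Psi_k(z).
\end{equation}
This is the Arnoldi form of the classical relation between an orthogonal polynomial and its function of the second kind. It shows that every shifted Ritz value in $\HH$ is a zero of $\Phi_k$, of at least the same multiplicity.

\subsection{A bound for every scaling}

\begin{theorem}\label{holder}
Let $\theta$ be a Ritz value of step $k$ nearest to $\lo$, and let $\tilde x$ be its refined Ritz vector. With $\beta=\Gamma^{-C}$, for every TRS in $\T(a,b)$, every $v$ and every $k\ge1$,
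\[
|\theta-\lo|+\sin\angle(\tilde x,y)\lesssim k\left(\frac{e^{-k/(2\sqrt\kappa)}}{|w^Tv|}\right)^{\beta}.
\]
\end{theorem}

\begin{proof}
Let $\rho=|\theta-\lo|\le\|N\|$, and let $\nu$ be the quantity in parentheses. The claim is trivial if $\nu\ge1$, so assume $\nu<1$.

To bound $\rho$ we may assume $\rho>0$. From \eqref{chi} we get $|\chi_k(0)|\,|w^Tv|=|w^Tv_{k+1}|\le1$. All zeros of $\chi_k$ have modulus at least $\rho$. Hence
\[
|\chi_k(z)|\le(1+1/k)^k|\chi_k(0)|\le e/|w^Tv|\qquad\text{for }|z|\le\rho/k .
\]
By \eqref{etak}, $|\Psi_k|\lesssim e^{-k/(2\sqrt\kappa)}$ on $\HH$. So by \eqref{resb} and \eqref{factor} there is a $B$ with $1\le B\lesssim1$ such that $|\Phi_k|\le B$ on $\HH$, and $|\Phi_k|\le B\nu$ at the points of $\HH$ with $|z|\le\rho/k$. On the other hand, at $L=3\|N\|$ we have $\|F(L)-I\|\le1/2$, so $|\Phi_k(L)|\ge1/2$.

The map $z=a\xi/(1-\xi)$ takes the unit disc onto the interior of $\HH$. It takes the disc of radius $r=\rho/(\rho+ka)$ into $\{|z|\le\rho/k\}$, and it takes $r_1=L/(L+a)>r$ to $L$. Hadamard's three circles theorem gives $1/2\le B\nu^{\ln r_1/\ln r}$, that is,
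\[
r\le\nu^{\beta_0},\qquad \beta_0=\frac{\ln(1+a/L)}{\ln(2B)}\gtrsim1 .
\]
Thus $\rho=r(\rho+ka)\lesssim k\nu^\beta$.

Some unit vector of $\K_k$ is within $\sqrt2\,\varepsilon_k$ of $y$. The minimality of $\tilde x$ then gives $\|N\tilde x\|\le2\rho+\sqrt2\,\|N\|\varepsilon_k$. Since $\varepsilon_k\lesssim\nu\le\nu^\beta$, Lemma~\ref{res} completes the proof.
\end{proof}

The exponent $\beta$ does not depend on $k$ or $n$, in contrast with the exponent $1/k$ of the general theory \cite{JS}. However, the theorem does not give the factor $t$, and it does not say that $\theta$ is the rightmost Ritz value. Both are obtained next.

\subsection{The optimal rate for $a>1/2$}
Assume that $\delta=a-1/2>0$. In this subsection we enlarge $\Gamma$ to
\[
\Gamma=(1+b)(1+1/\delta),
\]
so that also $1/\delta\lesssim1$. All earlier estimates remain valid. Let $\E=\{z:\re z\ge-\delta/2\}\subset\HH$. We need a quantitative form of Rouch\'e's theorem.

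\begin{lemma}\label{rouche}
Let $r=\delta/4$ and $m>0$. Let $\psi$ and $\tilde\psi$ be analytic on $\E$, with $\psi(0)=0$ and
\[
|\psi(z)|\ge m\min\{|z|,r\},\qquad |\tilde\psi(z)-\psi(z)|\le mr/2\qquad(z\in\E).
\]
Then $\tilde\psi$ has exactly one zero $\zeta$ in $\E$, counted with multiplicity, and $|\zeta|\le2|\tilde\psi(0)|/m$.
\end{lemma}

\begin{proof}
There is no zero with $|z|\ge r$, and by Rouch\'e's theorem there is exactly one with $|z|<r$. The disc $|z|\le2r$ lies in $\E$, so Cauchy's estimate bounds the derivative of $\tilde\psi-\psi$ by $m/2$ for $|z|\le r$. Therefore $m|\zeta|\le|(\tilde\psi-\psi)(\zeta)|\le|\tilde\psi(0)|+m|\zeta|/2$.
\end{proof}

\begin{theorem}\label{main}
Let the TRS belong to $\T(a,b)$ with $a>1/2$. Consider the following statement about step $k$: the rightmost Ritz value $\lambda^{(k)}$ is real and simple, all other Ritz values have real part less than $\lo-\delta/2$, the vector $s^{(k)}$ is well defined, and
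\begin{gather}
|\lambda^{(k)}-\lo|+\frac{\|s^{(k)}-\so\|}{\Delta}+\frac{\|(A+\lambda^{(k)}I)s^{(k)}+g\|}{\Delta}
\lesssim\varepsilon_k\lesssim\frac{k^6}{|w^Tv|}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k,\label{m1}\\
0\le q(s^{(k)})-q(\so)\lesssim\Delta^2\varepsilon_k^2 .\label{m2}
\end{gather}
\begin{enumerate}
\item[\rm(i)] For $v=v_g$, the statement holds whenever $\eta_k\le\Gamma^{-C}$. In particular, it holds for every $k\ge C\sqrt\kappa\ln\Gamma$.
\item[\rm(ii)] For any $v$, the statement holds for all $k$ with at most $\sqrt\kappa\,\ln(1/|w^Tv|)+\Gamma^C$ exceptions.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a projected secular equation.}
The symmetric part of $N_0$ has the eigenvalues $-h_i\pm1/2\le-\delta$. So the numerical ranges of $N_0$ and of $V_k^TN_0V_k$ lie in $\{\re z\le-\delta\}$. It follows that
\[
\widehat R_k(z)=V_k(zI-V_k^TN_0V_k)^{-1}V_k^T
\]
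is analytic on $\E$, with $\|\widehat R_k(z)\|\le1/(\re z+\delta)$. Using the Neumann series for large $|z|$, we also get $\|\widehat R_k(z)\|\lesssim1/(1+|z|)$. The matrix $I-\widehat R_k(z)(zI-N_0)$ thus has norm $\lesssim1$, and it annihilates $\K_k$. Applying it to $R_0(z)c$ gives
\begin{equation}\label{cea}
\|R_0(z)c-\widehat R_k(z)c\|\lesssim\dist(R_0(z)c,\K_k)\qquad(z\in\E).
\end{equation}
Put $D_k(z)=1-d^T\widehat R_k(z)c$. Then
\[
\det(zI-V_k^TNV_k)=\det(zI-V_k^TN_0V_k)\,D_k(z).
\]
The shifted Ritz values in $\E$ are therefore the zeros of $D_k$. The Ritz vector for such a zero $\zeta$ is $x=\widehat R_k(\zeta)c$, and $d^Tx=1$. Since $R_0(0)c=\hat y$ and $D(0)=0$, \eqref{cea} yields
\begin{equation}\label{Dk0}
\|\hat y-\widehat R_k(0)c\|\lesssim\varepsilon_k,\qquad |D_k(0)|\lesssim\varepsilon_k .
\end{equation}

\emph{Step 2: reduction to a zero count.}
We claim that the statement holds at step $k$ if
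\begin{equation}\label{goal}
\varepsilon_k\le\Gamma^{-C},\quad \E\text{ contains exactly one shifted Ritz value }\zeta,\quad\text{and}\quad|\zeta|\lesssim\varepsilon_k,
\end{equation}
where Ritz values are counted with multiplicity. Nonreal Ritz values come in conjugate pairs, so $\zeta$ is real and $\lambda^{(k)}=\lo+\zeta$. The identity $\widehat R_k(\zeta)-\widehat R_k(0)=-\zeta\widehat R_k(\zeta)\widehat R_k(0)$ and \eqref{Dk0} give $\|x-\hat y\|\lesssim\varepsilon_k$. In particular $\|x_1-u\|\lesssim\varepsilon_k$, and $x_1\neq0$ if $C$ is large enough. The relation $d^Tx=1$ says that $g^Tx_2=-\Delta$. Hence $s^{(k)}=\Delta x_1/\|x_1\|$ and
\[
\|s^{(k)}-\so\|\le2\Delta\|x_1-u\|\lesssim\Delta\varepsilon_k .
\]
Since $\|s^{(k)}\|=\|\so\|$ and $g=-A_*\so$, we have
\begin{align*}
(A+\lambda^{(k)}I)s^{(k)}+g&=A_*(s^{(k)}-\so)+\zeta s^{(k)},\\
q(s^{(k)})-q(\so)&=\tfrac12(s^{(k)}-\so)^TA_*(s^{(k)}-\so).
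\end{align*}
With \eqref{epsk}, these prove \eqref{m1} and \eqref{m2}.

\emph{Step 3: proof of} (i).
By \eqref{D} and \eqref{F}, $R_0(z)c=\gamma(z)F(z)c$. As $c$ is a multiple of $v$, the bounds \eqref{resb}, \eqref{etak} and \eqref{cea} give $|D_k-D|\lesssim\eta_k$ on $\E$. By \eqref{resb}, $|D(z)|\ge|z|/(2(b+|z|))$. So if $\eta_k\le\Gamma^{-C}$, Lemma~\ref{rouche} applies to $\psi=D$ and $\tilde\psi=D_k$ with $m=1/(2(b+r))$. It gives a single zero $\zeta\in\E$, with $|\zeta|\lesssim|D_k(0)|\lesssim\varepsilon_k$. Also $\varepsilon_k\lesssim\eta_k$, because $|w^Tv_g|\gtrsim1$. This proves \eqref{goal}. The last assertion of (i) follows from \eqref{etak}.

\emph{Step 4: proof of} (ii), \emph{at most one Ritz value.}
For general $v$, the function $D_k$ need not approach $D$, and we use \eqref{factor} instead. By \eqref{F},
\[
\Phi_k(z)=z\phi_k(z)+\sigma_k(z),
\]
where
\[
\phi_k(z)=v_{k+1}^TR_0(z)v_{k+1},\qquad
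\sigma_k(z)=\frac{\big(v_{k+1}^TR_0(z)c\big)\big(d^TR_0(z)v_{k+1}\big)}{\gamma(z)} .
\]
With $\xi=R_0(z)v_{k+1}$ we have $|\phi_k(z)|=|\xi^*(zI-N_0)\xi|$ and $\|\xi\|\ge1/(|z|+\|N_0\|)$. The location of the numerical range of $N_0$ therefore gives
\begin{equation}\label{phi}
|\phi_k(z)|\ge\frac{\max\{\delta/2,\ |z|-\|N_0\|\}}{(|z|+\|N_0\|)^2}\gtrsim\frac1{1+|z|}\qquad(z\in\E).
\end{equation}

We next show that $\sigma_k$ is uniformly small for most $k$. Let $\mathcal{C}$ be the curve at distance $a/4$ from $[-b,-a]$. For $z\in\E$ and $z'\in\mathcal C$ we have $|z-z'|\gtrsim1+|z|$ and $\|R_0(z')\|\lesssim1$, and
\[
R_0(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{R_0(z')}{z-z'}\,dz' .
\]
The Cauchy--Schwarz inequality and \eqref{resb} give
\[
\sup_{z\in\E}|\sigma_k(z)|\lesssim\oint_{\mathcal C}\Big(|v_{k+1}^TR_0(z')c|^2+|d^TR_0(z')v_{k+1}|^2\Big)\,|dz'| .
\]
The vectors $v_{k+1}$ are orthonormal, so Bessel's inequality yields
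\[
\sum_k\sup_{z\in\E}|\sigma_k(z)|\lesssim1 .
\]
By this and \eqref{phi}, Lemma~\ref{rouche} applies to $\psi(z)=z\phi_k(z)$ and $\tilde\psi=\Phi_k$, with $m\gtrsim1$, for all but $\Gamma^C$ values of $k$. At those steps $\Phi_k$ has a single zero $\zeta$ in $\E$, and
\[
|\zeta|\lesssim|\Phi_k(0)|=|v_{k+1}^TPv_{k+1}|\lesssim|v_{k+1}^Ty|\le\varepsilon_k .
\]
By \eqref{factor}, either $\E$ contains no shifted Ritz value, or it contains only the simple one $\zeta$.

\emph{Step 5: proof of} (ii), \emph{at least one Ritz value.}
Suppose that $D_k$ has no zero in $\E$. Since $\|c\|,\|d\|\le b$, we have $|D_k|\le B:=1+2b^2/\delta$ on $\E$, and $|D_k(2b^2)|\ge1/2$. The function $\ln(B/|D_k|)$ is nonnegative and harmonic in $\E$. Harnack's inequality gives
\[
\ln\frac B{|D_k(0)|}\le\Big(1+\frac{4b^2}\delta\Big)\ln(2B)\lesssim1 .
\]
By \eqref{Dk0}, this forces $\varepsilon_k\ge\exp(-\Gamma^C)$. But \eqref{epsk} and $t\le e^{-2/\sqrt\kappa}$ imply $\varepsilon_k\lesssim e^{-k/\sqrt\kappa}/|w^Tv|$. Hence, with a larger $C$, for every
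\[
k>\sqrt\kappa\,\ln(1/|w^Tv|)+\Gamma^C
\]
the set $\E$ contains a shifted Ritz value and the first condition in \eqref{goal} holds. Together with Step~4, this proves (ii).
\end{proof}

The assumption $a>1/2$ can be met by rescaling. Only a crude lower bound for $a$ is needed, because it enters the cost through a logarithm.

\begin{corollary}\label{cor}
Let the TRS belong to $\T(a,b)$ for any $a>0$, and let $0<a_0\le a$ and $0<\epsilon\le1$. Apply the method of section~\ref{method} to the data $A/a_0$, $g/a_0$, $\Delta$, with $v=v_g$. Then
\[
|a_0\lambda^{(k)}-\lo|\le\epsilon a\quad\text{and}\quad\|s^{(k)}-\so\|\le\epsilon\Delta
\qquad\text{for every } k\ge C\sqrt\kappa\,\ln\frac b{a_0\epsilon}.
\]
If all eigenvalues of $A_*$ other than the smallest lie in $[a',b]$, where $a\le a'\le b/2$, then $\sqrt\kappa$ can be replaced by $\sqrt{b/a'}$.
\end{corollary}

\begin{proof}
The rescaled problem has the solution $\so$ and the multiplier $\lo/a_0$. It belongs to $\T(a/a_0,b/a_0)$, so $\delta\ge1/2$ and $\Gamma\le3(1+b/a_0)$. The first claim follows from Theorem~\ref{main}(i) and $\varepsilon_k\lesssim\eta_k\lesssim e^{-k/(2\sqrt\kappa)}$.

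For the second, work with the rescaled data, and let $h$ be the smallest eigenvalue of $A_*$. Take $p(z)=(z+h)^4\tilde p(z)$, where $\tilde p$ is the Chebyshev polynomial of degree $k-4$ for $[-b,-a']$. Consider a divided difference of $p$ of order at most three in which $-h$ occurs $j$ times. It equals a divided difference of $(z+h)^{4-j}\tilde p(z)$ at the remaining nodes, and it vanishes if there are none. Hence $[p]\lesssim k^6$. As in \eqref{cheb}, $|p|\gtrsim\exp(k\sqrt{a'/b})$ on $\HH$. So $\eta_k\lesssim\exp(-\frac k2\sqrt{a'/b})$, and we conclude as before.
\end{proof}

Thus a nearly hard case, in which one eigenvalue of $A_*$ is tiny, adds only a logarithmic factor to the number of steps.

\section{Examples}\label{examples}

The following exact constructions show that neither the factor $t$ nor the threshold $1/2$ in Theorem~\ref{main} can be improved. Both use $v=v_g$.

\medskip\noindent\textbf{Example 1.}
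\emph{For every $k$ there is a TRS in $\T(a,b)$ such that $\|s-\so\|\ge\Delta t^k$ whenever $s$ is the upper block of a vector in $\K_k$.}

This is the classical worst case for conjugate gradients; cf.\ \cite{Gr}. Take $n=k+1$, and let $-h_1,\dots,-h_n$ be the extremal points in $[-b,-a]$ of the Chebyshev polynomial $p_k$. Let $l_i$ be the Lagrange basis polynomials for the nodes $h_i$. The signs of $l_i(0)$ and of $p_k(-h_i)$ alternate together, so $\sum|l_i(0)|=p_k(0)\le t^{-k}$. Choose $u_i^2=|l_i(0)|/p_k(0)$. By \eqref{Kg}, $\so-s=\Delta f(A_*)u$ with $\deg f\le k$ and $f(0)=1$. The Cauchy--Schwarz inequality gives
\[
1=\sum_il_i(0)f(h_i)\le p_k(0)\,\|f(A_*)u\|,
\]
which proves the claim.

So for $a>1/2$ and $v=v_g$, the Arnoldi method has the same worst-case factor per step as GLTR. Each of its steps uses two products with $A$, where GLTR uses one.

\medskip\noindent\textbf{Example 2.}
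By \eqref{Kg}, the Arnoldi process started from $v_g$ orthogonalizes polynomials in an inner product that involves both $f$ and $f'$. Such Sobolev orthogonal polynomials can have zeros outside the interval of orthogonality, as Althammer observed \cite{Alt}. We use this effect to produce spurious Ritz values.

\begin{theorem}\label{fail}
Let $0<a<1/2$, $b\ge2a$ and $0<\epsilon<\min\{a,1/2-a\}$. For every $n\ge4$ there is a TRS of order $n$, with extreme eigenvalues $a$ and $b$ of $A_*$, that has the following property. For $v=v_g$ and every odd $k$ with $7\le k\le2n-1$, the rightmost Ritz value is unique, real and simple, and
\[
\lambda^{(k)}-\lo>\tfrac12-a-\epsilon,\qquad |\cos\angle(x_1,\so)|<\epsilon ,
\]
where $x_1\ne0$ is the upper block of its Ritz vector.
\end{theorem}

\begin{proof}
We construct a diagonal $A_*$ with distinct entries and a unit vector $u$ with nonzero entries, by induction on $n$. For $n=3$, where nothing is asserted, take the entries $a$, $a+\epsilon$, $b$ and any such $u$.

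Suppose the data of order $n$ are given, and let $f(z)=\prod_{i\le n}(z+h_i)^2$. By \eqref{Kg}, no nonzero polynomial of degree less than $2n$ annihilates $c$. Hence $\K_{2n}=\mathbb{R}^{2n}$. The function
\[
h\mapsto\frac{f'(-h)}{f(-h)}=2\sum_{i\le n}\frac1{h_i-h}
\]
runs from $-\infty$ to $+\infty$ as $h$ moves from $a$ to the next larger entry of $A_*$. Choose $h$ in this gap so that the value is $1$. Then $a<h<a+\epsilon$. Append $h$ to $A_*$, and replace $u$ by $(\sqrt{1-\tau^2}\,u;\tau)$ with a small $\tau>0$.

As $\tau\to0$, the new $N$ tends to the direct sum of the old $N$ and the block
\[
\begin{pmatrix}-h&0\\1&-h\end{pmatrix}
\]
on the two new coordinates. For $k\le2n$, the new subspaces $\K_k$ tend to the old ones. The asserted properties are preserved under small real perturbations. So they continue to hold for the odd $k$ with $7\le k\le2n-1$ when $\tau$ is small.

Now let $k=2n+1$. By \eqref{Kg} and the choice of $h$, for every $\tau>0$ the vector $f(N_0)c$ is a nonzero multiple of
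\[
\xi=(e_{n+1};e_{n+1})/\sqrt2 .
\]
Thus $\K_{2n+1}=\K_{2n}+\operatorname{span}\{\xi\}$. As $\tau\to0$, the projection of $N$ onto this subspace tends to the direct sum of the old $N$ and the number
\[
\xi^TN_0\xi=\tfrac12-h>\tfrac12-a-\epsilon>0 .
\]
By Theorem~\ref{lens}, the old $N$ has no eigenvalue with positive real part. So this number is the simple and strictly rightmost eigenvalue of the limit. Its eigenvector $\xi$ has an upper block orthogonal to the limit of $u$. The assertions for $k=2n+1$ follow for small $\tau$.
\end{proof}

Here the condition number is fixed, and $\varepsilon_k$ decays geometrically by Theorem~\ref{subspace}. Yet at $n-3$ steps the method selects a direction almost orthogonal to the solution. Both parts of Theorem~\ref{main} therefore fail for every $a<1/2$. The example shows erratic convergence, and it makes no claim about the even steps.

\begin{remark}
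The range $a<1/2$ is not unusual. Four of the five test problems in \cite{JW19} have $a$ between $0.19$ and $0.34$. By Corollary~\ref{cor}, multiplying $A$ and $g$ by a suitable constant removes the behavior in Theorem~\ref{fail}.
\end{remark}

\section{Conclusion}

We have given an a-priori convergence theory for the Arnoldi method applied to the eigenvalue formulation of the TRS. The unwanted eigenvalues of $M$ range over a region with opening angle $\pi/3$, which limits fixed polynomial filters to the exponent $3/5$ in $\kappa$. Krylov subspaces avoid this loss and converge with the GLTR factor. The rightmost Ritz pair inherits that factor when the smallest eigenvalue of $A+\lo I$ exceeds $1/2$, and it can fail repeatedly when that eigenvalue is below $1/2$. Two simple choices secure the guarantee at every step after the initial phase: scale the data up, and start from $(g;0)$.

The results concern the unrestarted method in exact arithmetic. They do not cover the hard case or decide the borderline value $a=1/2$, and we have not optimized the factors $k^6$ and $\Gamma^C$. We also do not know whether the term $\Gamma^C$ in Theorem~\ref{main}(ii) can be reduced to $O(\sqrt\kappa\ln\Gamma)$.

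\end{document}
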